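# Compactness and the price of precision in mixed-integer convex representability

Claude

*Autonomous unpublished manuscript*

We prove that a compact Hausdorff limit of bounded sets with mixed-integer convex (MICP) formulations in $d$ integer variables again has such a formulation in $d$ integer variables. No rationality is assumed, and the ranges of the variables may grow without bound along the sequence. Consequently, the compact sets representable with $d$ integer variables are exactly the limits of bounded rational mixed-integer linear sets with $d$ integer variables. They are also characterized by a condition on their finite subsets that completes the midpoint lemma of Lubin, Zadik and Vielma.

We then determine how far general integer variables can outperform binary ones in approximating a fixed compact set. If precision $\varepsilon$ requires $\Omega(\log(1/\varepsilon))$ binary variables for all small $\varepsilon$, then it requires at least $2\alpha(1/\varepsilon)-O(1)$ general integer variables, where $\alpha$ is the inverse Ackermann function. This is sharp up to the additive constant, even for a subset of the line.

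*Key words:* Mixed integer representability; Mixed integer programming formulations; Hausdorff convergence; Inverse Ackermann function

---

## 1. Introduction

The theory of mixed-integer representability asks which sets can be modeled with integer variables and a given class of constraints. Jeroslow and Lowe [5] answered this for rational mixed-integer linear programming (MILP). Lubin, Zadik and Vielma [9, 10, 11] developed the theory for arbitrary closed convex constraints. In [11] they called the least number of integer variables needed for a set its *MICP dimension*, and bounded it from below by a parity argument known as the midpoint lemma. They also proved, under a rationality assumption, that a compact MICP representable set is a finite union of convex sets. Xu, Wei and Yu [13] recently removed that assumption.

Every other compact set must therefore be approximated. Standard approximations use more integer variables as the precision improves. For example, $O(\log(1/\varepsilon))$ binary variables give the graph of $x^2$ over an interval to precision $\varepsilon$ [2]. With binary variables some growth is unavoidable, because $d$ of them select among only $2^d$ convex sets. A general integer variable, however, can select among arbitrarily many. One might hope to keep the number of variables fixed and improve the precision by widening their ranges. The results above do not exclude this, since each concerns a single formulation.

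We show that this hope fails, but only by an inverse Ackermann margin. Our contributions are as follows.

1. **A compactness theorem.** A compact Hausdorff limit of bounded sets of MICP dimension at most $d$ has MICP dimension at most $d$ (Theorem 2). Moreover, it has a formulation with $d$ bounded integer variables and no auxiliary continuous variables. For $d=0$ this yields Blaschke's selection theorem. For a constant sequence it strengthens the compact-set theorem of [13] by preserving the number of integer variables. We also prove that taking the closure of any set, bounded or not, does not increase its MICP dimension (Theorem 4).

2. **A characterization of MICP dimension for compact sets.** A compact set has MICP dimension at most $d$ exactly when it is a limit of bounded rational MILP sets with $d$ integer variables. Equivalently, each of its finite subsets can be suitably labeled by $\mathbb Z^d$ (Theorem 3). Thus every valid lower bound on the dimension of a compact set has a finite witness, and it persists for all sufficiently accurate approximations.

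3. **The exact extent of the advantage of general integer variables.** Suppose the number of binary variables needed for precision $\varepsilon$ grows at least logarithmically, or at any rate whose inverse has a primitive recursive bound. Then at least $2\alpha(1/\varepsilon)-O(1)$ general integer variables are needed. Conversely, some compact subset of $[0,1]$ needs $(1+o(1))\log_2(1/\varepsilon)$ binary variables, the largest possible rate on the line, but only $2\alpha(1/\varepsilon)+O(1)$ general ones (Theorem 6). The lower bound comes from a regularity lemma that is independent of the ambient dimension (Theorem 5).

Several of our tools come from earlier work.

- Recursive slicing by the flatness theorem is used in [13], and earlier by Cevallos, Weltge and Zenklusen [3] to approximate mixed-integer hulls.
- We reassemble the slices using a standard rigidity property of closed subgroups of a torus, in the spirit of Lawrence [8].
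- Our example iterates a device of Zadik, Lubin and Vielma [14], who attach different sets to the integer points of a parabola.
- The form of Theorem 5 is modeled on the strong regularity lemma for graphs [1]. Its termination argument resembles the length bounds for Dickson's lemma [4].

Section 2 gives definitions and background. Section 3 states the results, Section 4 proves them, and Section 5 contains two auxiliary proofs. We write $[\![N]\!]=\{1,\dots,N\}$, $\Sigma_N=\{\lambda\in\mathbb R^N_+:\sum_i\lambda_i=1\}$, and $f^{\circ m}$ for the $m$-fold iterate of $f$. The Hausdorff distance between nonempty bounded sets is $\operatorname{dist}_H$. The sets need not be closed.

## 2. Mixed-Integer Convex Representability and Approximation

### 2.1. MICP dimension

**Definition 1** ([11]). A closed convex set $M\subseteq\mathbb R^{n+p+d}$ induces an *MICP formulation* of $S\subseteq\mathbb R^n$ if
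$$S=\operatorname{proj}_x\big(M\cap(\mathbb R^{n+p}\times\mathbb Z^d)\big).$$
The *MICP dimension* $\operatorname{mdim}(S)$ is the least possible $d$, or $\infty$ if there is no formulation. □

For a convex set $C\subseteq\mathbb R^n\times\mathbb R^d$, not necessarily closed, we write
$$\operatorname{out}(C)=\operatorname{proj}_x\big(C\cap(\mathbb R^n\times\mathbb Z^d)\big),\qquad Q(C)=\operatorname{proj}_x(C),\qquad I(C)=\operatorname{proj}_z(C).$$
We call $\operatorname{out}(C)$ the *output* of $C$.

If $\operatorname{mdim}(S)\le d$, then projecting out the auxiliary continuous variables gives such a set $C$ with output $S$. After intersecting with $\operatorname{conv}(S)\times\mathbb R^d$, we may assume that
$$Q(C)\subseteq\operatorname{conv}(S).\tag{1}$$

The following two results are the closest predecessors of ours. Neither is needed in the proofs.

**Lemma 1** (midpoint lemma [11]). *If $S$ contains $w$ points whose pairwise midpoints all lie outside $S$, then $\operatorname{mdim}(S)\ge\log_2w$.*

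**Theorem 1** ([13]). *The closure of a bounded MICP representable set is a finite union of compact convex sets.*

The number of sets in this union is not bounded in terms of $d$, as $\{0,1,\dots,N\}$ shows. Encoding the union with binary variables can therefore increase the number of integer variables arbitrarily. Nor can a limit of sets be handled by taking the limit of their formulations.

**Example 1.** The segment $x=z/k$, $0\le z\le k$, has output $\{0,1/k,\dots,1\}$, which tends to $[0,1]$. The segments converge locally to a ray with output $\{0\}$. In the other direction, the segment from $(0,0)$ to $(1,1-1/k)$ has output $\{0\}$ for $k\ge2$, while the limiting segment has output $\{0,1\}$. □

### 2.2. Approximate formulations

**Definition 2.** For a nonempty bounded set $S$ and $\varepsilon>0$, let
$$d_S(\varepsilon)=\min\{\operatorname{mdim}(T):\operatorname{dist}_H(S,T)\le\varepsilon\}.$$
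Let $b_S(\varepsilon)$ be the same minimum when all integer variables must be binary. Let $N_S(\varepsilon)$ be the least number of convex sets whose union is within Hausdorff distance $\varepsilon$ of $S$. □

We have $b_S(\varepsilon)=\lceil\log_2N_S(\varepsilon)\rceil$. Indeed, $b$ binary variables produce at most $2^b$ convex sets. Conversely, $2^b$ compact convex sets can be placed over the vertices of $[0,1]^b$, and their convex hull is a formulation of their union.

**Definition 3.** For positive integers $m$, let
$$A_1(m)=2m,\qquad A_{k+1}(m)=A_k^{\circ m}(1).$$
Put $A(j)=A_j(j)$ and $\alpha(x)=\min\{j\ge1:A(j)\ge x\}$. □

We use the following standard facts. The value $A_k(m)$ is nondecreasing in both arguments, and $A_k(m)\ge2m$. Every primitive recursive function is eventually bounded by some $A_k$.

**Example 2.** Let $S=\{0,\delta_1,\delta_2,\dots\}$ with $\delta_j\downarrow0$. Then $N_S(\delta_j)\le j$. By making $\delta_j$ decrease quickly, we can make $b_S$, and hence $d_S$, grow as slowly as we like. A rate for $d_S$ therefore requires some growth assumption on $b_S$. □

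## 3. Main Results

### 3.1. Limits of representable sets

**Theorem 2.** *Let $T_k\subseteq\mathbb R^n$ be nonempty bounded sets with $\operatorname{mdim}(T_k)\le d$. Suppose $\operatorname{dist}_H(T_k,S)\to0$ for a compact set $S$. Then $S=\operatorname{out}(M)$ for some compact convex set $M\subseteq\mathbb R^n\times\mathbb R^d$.*

The nonempty compact subsets of a closed ball form a compact metric space [12, Section 1.8]. By Theorem 2, so do those of MICP dimension at most $d$. In particular, every nonempty compact set has a best approximation with $d$ integer variables.

### 3.2. A characterization of MICP dimension

**Definition 4.** Let $x^1,\dots,x^N\in S$. Vectors $z^1,\dots,z^N\in\mathbb Z^d$ form a *$d$-labeling of these points in $S$* if, for every $\lambda\in\Sigma_N$,
$$\sum_i\lambda_iz^i\in\mathbb Z^d\quad\Longrightarrow\quad\sum_i\lambda_ix^i\in S.\qquad\square$$

**Theorem 3.** *For a nonempty compact set $S\subseteq\mathbb R^n$ and an integer $d\ge0$, the following are equivalent.*

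*(a) $\operatorname{mdim}(S)\le d$.*

*(b) Every finite subset of $S$ has a $d$-labeling in $S$.*

*(c) $S$ is a Hausdorff limit of outputs of rational polytopes in $\mathbb R^n\times\mathbb R^d$.*

*(d) $S$ is the output of a compact convex subset of $\mathbb R^n\times\mathbb R^d$.*

*Moreover, $\lim_{\varepsilon\downarrow0}d_S(\varepsilon)=\operatorname{mdim}(S)$, whether this is finite or infinite.*

The midpoint lemma refutes (b) using only the weights $(1/2,1/2)$. Theorem 3 says that once all weights are allowed, a compact set has no further obstruction. This is not a routine compactness statement about colorings, because the labels range over an infinite set and may have to change as the finite subset grows.

### 3.3. Unbounded sets

**Theorem 4.** *For every $T\subseteq\mathbb R^n$ we have $\operatorname{mdim}(\operatorname{cl}T)\le\operatorname{mdim}(T)$.*

For limits of unbounded sets we use Painlevé–Kuratowski convergence: every point of $S$ is a limit of points $x_k\in T_k$, and every cluster point of a sequence $x_k\in T_k$ lies in $S$.

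**Corollary 1.** *A nonempty closed set $S$ is a Painlevé–Kuratowski limit of sets of MICP dimension at most $d$ if and only if $\operatorname{mdim}(S\cap K)\le d$ for every compact convex set $K$. In that case the approximating sets can be taken to be outputs of rational polytopes in $\mathbb R^n\times\mathbb R^d$.*

This conclusion is local. It does not assert that an unbounded limit has a single global formulation.

### 3.4. The price of precision

Theorem 1 has a uniform version. Every bounded representable set is close to a union of $m$ convex sets, with an error as small in terms of $m$ as we prescribe, and with $m$ bounded independently of the set.

**Theorem 5.** *Let $F$ be a primitive recursive function from the positive integers to the positive integers. There is a constant $c$, depending only on $F$, with the following property. If $T\subseteq\mathbb R^n$ is nonempty, has diameter at most $1$, and satisfies $\operatorname{mdim}(T)\le d$, then*
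$$N_T\big(1/F(m)\big)\le m\qquad\text{for some }m\le A\big(\lceil d/2\rceil+c\big).$$

**Theorem 6.**

*(i) Let $S\subseteq\mathbb R^n$ be nonempty and compact. Suppose some primitive recursive $F$ satisfies $N_S(1/F(m))>m$ for all $m\ge1$. Then there is a constant $c_S$ such that*
$$d_S(\varepsilon)\ge2\alpha(1/\varepsilon)-c_S\qquad(0<\varepsilon\le1).$$

*(ii) There is a compact set $S\subseteq[0,1]$ such that, as $\varepsilon\downarrow0$,*
$$b_S(\varepsilon)=(1+o(1))\log_2(1/\varepsilon),\qquad d_S(\varepsilon)=2\alpha(1/\varepsilon)+O(1).$$
*For $\varepsilon\le1/2$, precision $\varepsilon$ is attained by a rational polytope with at most $2\alpha(1/\varepsilon)+4$ integer variables and $O(\log^4(1/\varepsilon))$ vertices.*

The hypothesis of (i) holds with a polynomial $F$ whenever $b_S(\varepsilon)\ge\gamma\log(1/\varepsilon)$ for some $\gamma>0$ and all small $\varepsilon$. With a larger $F$, it also holds if the logarithm is iterated any fixed number of times.

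The number $A(4)$ is a tower of $65536$ twos. Thus twelve general integer variables approximate the set in (ii) to every precision down to $1/A(4)$. By Theorem 3, no fixed number suffices for all precisions.

## 4. Proofs of main results

### 4.1. Cells

**Definition 5.** Let $C\subseteq\mathbb R^n\times\mathbb R^d$ be convex. A *cell* of $C$ with $e$ variables is a convex set $D\subseteq\mathbb R^n\times\mathbb R^e$ with nonempty output, together with an affine map $\varphi:\mathbb R^e\to\mathbb R^d$ with integer coefficients, such that
$$(x,y)\in D\quad\Longrightarrow\quad(x,\varphi(y))\in C.$$
A *label* of $D$ is a vector $\varphi(y)$ with $y\in I(D)\cap\mathbb Z^e$. For a positive integer $t$, the cell is *$t$-fine* if $I(D)+t\mathbb Z^e=\mathbb R^e$. □

Clearly $\operatorname{out}(D)\subseteq\operatorname{out}(C)$, and a cell of a cell is a cell. A convex set with nonempty output is a cell of itself. A cell with no variables is $t$-fine for every $t$.

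We use the flatness theorem in the following form [6]. There is an absolute integer constant $\kappa\ge1$ such that every convex body in $\mathbb R^e$ without integer points has width at most $\kappa e^2$ along some nonzero integer vector. The same holds for any convex set with nonempty interior. To see this, exhaust the interior by an increasing sequence of convex bodies, and note that only finitely many integer vectors give width at most $\kappa e^2$ on the first.

**Lemma 2.** *Suppose a cell $D$ with $e$ variables is not $t$-fine, and let $w\ge\kappa e^2t$. Then $\operatorname{out}(D)$ is the union of the outputs of at most $w+1$ cells of $D$ with $e-1$ variables. After at most two of these cells are set aside, any two remaining cells $D',D''$ have the property that $I(D')$ contains a translate of $I(D'')/w$.*

*Proof.* Some translate of $I(D)/t$ has no integer point. If $I(D)$ has nonempty interior, the flatness theorem gives a primitive integer vector $a$ along which $I(D)$ has width at most $w$. Otherwise the integer points of $I(D)$ span a proper rational affine subspace, so $a^{\mathsf T}y$ is constant on them for some primitive integer vector $a$. After a unimodular change of variables we may assume $a^{\mathsf T}y=y_1$.

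Let $j_0$ and $j_1$ be the least and greatest values of $y_1$ on $I(D)\cap\mathbb Z^e$. Then $j_1-j_0\le w$. The required cells are those slices
$$D_j=\{(x,y'):(x,j,y')\in D\},\qquad j=j_0,\dots,j_1,$$
that have nonempty output.

Set aside $D_{j_0}$ and $D_{j_1}$. If $j_0<j\le j'<j_1$, put $\theta=(j-j_0)/(j'-j_0)\ge1/w$. Convexity gives
$$I(D_j)\supseteq\theta I(D_{j'})+(1-\theta)I(D_{j_0}),$$
and the right side contains a translate of $I(D_{j'})/w$. If $j'<j$, use $j_1$ in place of $j_0$. □

**Lemma 3.** *Let $C_k\subseteq\mathbb R^n\times\mathbb R^d$ be convex sets with nonempty outputs. Along a subsequence there are an integer $N$ and cells $D_k^1,\dots,D_k^N$ of $C_k$ such that*
$$\operatorname{out}(C_k)=\bigcup_{i\in[\![N]\!]}\operatorname{out}(D^i_k)$$
*and, for each $t$, all these cells are $t$-fine for large $k$. If the sequence $C_k$ is constant, the cells can be chosen independently of $k$.*

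*Proof.* We use induction on $d$. If for each $t$ the sets $C_k$ are eventually $t$-fine, take $N=1$. This covers $d=0$.

Otherwise there are a fixed $t$ and a subsequence on which no $C_k$ is $t$-fine. Lemma 2 splits each of these sets into boundedly many cells with $d-1$ variables. Pass to a subsequence on which their number is constant. Then apply the induction hypothesis to each of the resulting sequences of cells in turn. For a constant sequence, make the same choices for every $k$. □

The next lemma is the first of two steps that let us reassemble cells without adding variables. It shows that the whole projection of a fine cell can be assigned to a single label, with only a small error even in convex combinations of different cells.

**Lemma 4.** *Let $D^1,\dots,D^N$ be $t$-fine cells of $C$, with labels $z^1,\dots,z^N$. Suppose each $Q(D^i)$ has diameter at most $\Delta$. If $\lambda\in\Sigma_N$ and $\sum_i\lambda_iz^i\in\mathbb Z^d$, then every point of $\sum_i\lambda_iQ(D^i)$ is within distance $N\Delta/t$ of $\operatorname{out}(C)$.*

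*Proof.* Write $z^i=\varphi_i(\bar y^i)$, where $(\bar x^i,\bar y^i)\in D^i$ and $\bar y^i$ is integral. Fix points $(x^i,y^i)\in D^i$. We claim that there is $(\hat x^i,\hat y^i)\in D^i$ such that
$$\lambda_i\|\hat x^i-x^i\|\le\Delta/t\qquad\text{and}\qquad\lambda_i(\hat y^i-\bar y^i)\text{ is integral}.\tag{2}$$

If $\lambda_it<1$, take $(\bar x^i,\bar y^i)$. Otherwise let $\theta=1/(\lambda_it)$, and consider
$$(\hat x^i,\hat y^i)=(1-\theta)(x^i,y^i)+\theta(x',y'),\qquad(x',y')\in D^i.$$
The first condition in (2) holds for every such choice. Also $\lambda_i(\hat y^i-\bar y^i)=v+y'/t$, where the vector $v$ does not depend on $y'$. Since $D^i$ is $t$-fine, some $y'\in I(D^i)$ makes this integral. This proves the claim.

The point $\sum_i\lambda_i(\hat x^i,\varphi_i(\hat y^i))$ lies in $C$. Each $\varphi_i$ has integer coefficients, so by (2) the second component differs from $\sum_i\lambda_iz^i$ by an integer vector. Hence $\sum_i\lambda_i\hat x^i\in\operatorname{out}(C)$. This point is within $N\Delta/t$ of $\sum_i\lambda_ix^i$. □

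Taking $N=1$ and $C=D$ shows that every $t$-fine cell with bounded $Q(D)$ satisfies
$$\operatorname{dist}_H\big(Q(D),\operatorname{out}(D)\big)\le\operatorname{diam}Q(D)/t.\tag{3}$$

### 4.2. Limits of representable sets

Labels need not converge. The second step shows that we can instead keep the labels of a single term of the sequence: any weights they permit are approximated by weights permitted by later terms.

**Lemma 5.** *Let $z_k^1,\dots,z_k^N\in\mathbb Z^d$ for $k=1,2,\dots$, and put*
$$\Lambda_k=\Big\{\lambda\in\Sigma_N:\sum_i\lambda_iz_k^i\in\mathbb Z^d\Big\}.$$
*After passing to a subsequence, the following holds. For every $k$ and every $\lambda\in\Lambda_k$, there are $\lambda^l\in\Lambda_l$ with $\lambda^l\to\lambda$ as $l\to\infty$.*

*Proof.* For nonempty $J\subseteq[\![N]\!]$, consider the closed subgroup
$$G_k^J=\Big\{\lambda\in(\mathbb R/\mathbb Z)^J:\ \sum_{i\in J}\lambda_i=0,\ \ \sum_{i\in J}\lambda_iz_k^i=0\Big\}$$
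of the torus. Pass to a subsequence along which every $G_k^J$ converges in the Hausdorff metric. Each limit $G^J$ is a closed subgroup.

We claim that $G_k^J\subseteq G^J$ for large $k$. Like every closed subgroup of a torus, $G^J$ is the common kernel of finitely many continuous homomorphisms $\chi$ to $\mathbb R/\mathbb Z$. For large $k$, each subgroup $\chi(G_k^J)$ lies in the arc $(-1/4,1/4)$, and is therefore trivial. This proves the claim. Discard finitely many terms so that it holds for all $k$ and $J$.

Now let $\lambda\in\Lambda_k$, and let $J$ be its support. The class of $\lambda$ lies in $G_k^J$, and hence in $G^J$. So there are vectors $\lambda^l\in\mathbb R^J$ that converge to $\lambda$ and whose classes lie in $G_l^J$. For large $l$ their entries are positive. Their sum is an integer tending to $1$, so it eventually equals $1$. Extending by zeros gives $\lambda^l\in\Lambda_l$ for large $l$. The remaining terms can be chosen arbitrarily. □

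*Proof of Theorem 2.* Choose convex sets $C_k$ with $\operatorname{out}(C_k)=T_k$ as in (1). All the sets $Q(C_k)$ lie in one ball, say of diameter $\Delta$. Take cells $D_k^i$ from Lemma 3, and choose a label $z_k^i$ of each.

By Blaschke's selection theorem [12], we may assume that $Q(D_k^i)$ converges to a compact convex set $Q^i$ for each $i$. By (3),
$$S=Q^1\cup\dots\cup Q^N.$$
Pass to the subsequence given by Lemma 5. Fix one index $k$ in it, and define
$$M=\operatorname{conv}\bigcup_{i\in[\![N]\!]}\big(Q^i\times\{z_k^i\}\big).$$
This set is compact and convex, and
$$\operatorname{out}(M)=\bigcup_{\lambda\in\Lambda_k}\ \sum_i\lambda_iQ^i\ \supseteq\ S.$$

For the reverse inclusion, let $\lambda\in\Lambda_k$ and $x^i\in Q^i$. Choose $\lambda^l\in\Lambda_l$ tending to $\lambda$, and $x_l^i\in Q(D_l^i)$ tending to $x^i$. For every $t$, Lemma 4 places $\sum_i\lambda_i^lx_l^i$ within $N\Delta/t$ of $T_l$ once $l$ is large. Letting $l\to\infty$ and then $t\to\infty$ gives $\sum_i\lambda_ix^i\in S$. □

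*Proof of Theorem 3.* (a) ⇒ (b). Label each point by an integer vector that accompanies it in a formulation. Convexity gives the implication in Definition 4.

(b) ⇒ (c). Take an $\varepsilon$-net $x^1,\dots,x^N$ of $S$ with a $d$-labeling. The output of $\operatorname{conv}\{(x^i,z^i):i\in[\![N]\!]\}$ contains the net and is contained in $S$. Move each $x^i$ by at most $\varepsilon$ to a rational point. The set of weights giving integer labels does not change, so the output moves by at most $\varepsilon$.

(c) ⇒ (d) is Theorem 2, and (d) ⇒ (a) is immediate.

Finally, $d_S(\varepsilon)$ is nondecreasing as $\varepsilon\downarrow0$ and is at most $\operatorname{mdim}(S)$. If it is at most $d$ for every $\varepsilon$, then Theorem 2 gives $\operatorname{mdim}(S)\le d$. □

### 4.3. Closures

We need the following classical fact (compare Klee [7]). A proof is given in Section 5.

**Lemma 6.** *The union of an increasing sequence of nonempty compact convex sets in $\mathbb R^q$ is the projection of a closed convex set in $\mathbb R^{q+1}$.*

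*Proof of Theorem 4.* We may assume $T=\operatorname{out}(C)\ne\emptyset$ for a convex set $C\subseteq\mathbb R^n\times\mathbb R^d$, where $d=\operatorname{mdim}(T)$. Let $B_R$ be the closed ball of radius $R$ about the origin.

For each large integer $R$, apply Lemma 3 to the constant sequence $C\cap(B_R\times\mathbb R^d)$. This gives finitely many cells of $C$ whose outputs cover $T\cap B_R$. Each is $t$-fine for every $t$ and has a bounded projection.

List the cells obtained for all $R$ as $D^1,D^2,\dots$. Choose labels $z^i$, and put $Q^i=\operatorname{cl}Q(D^i)$. The sets $Q^i$ cover $\operatorname{cl}T$, because each $T\cap B_R$ is covered by finitely many of them. Let
$$K=\operatorname{conv}\bigcup_i\big(Q^i\times\{z^i\}\big).$$
Then $\operatorname{out}(K)\supseteq\operatorname{cl}T$. Each point of $K$ is a convex combination involving finitely many cells, so Lemma 4 with $t\to\infty$ gives the reverse inclusion.

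By Lemma 6, $K$ is the projection of a closed convex set with one more continuous variable. That set induces a formulation of $\operatorname{cl}T$ with $d$ integer variables. □

### 4.4. The lower bound

Repeated slicing would cost one level of the Ackermann hierarchy for each variable. The last assertion of Lemma 2 lets us treat all the inner slices of a cell together. This reduces the cost to one level for every two variables.

*Proof of Theorem 5.* Write $T=\operatorname{out}(C)$ as in (1). Let
$$G(m)=2\kappa m^4F(m).$$
Choose positive integers $k$ and $m_1$, depending only on $F$, such that
$$A_k(m)\ge\max\{G(m),15m\}\qquad(m\ge m_1).\tag{4}$$

An *$m$-bundle* is a nonempty family of cells with the same number of variables, such that $I(D')$ contains a translate of $I(D'')/m$ for any two members $D',D''$. An $m$-bundle is also an $m'$-bundle for $m'\ge m$. If one member is not $t$-fine, then no member is $mt$-fine.

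**The refinement process.** We maintain a counter $m$ and at most $m$ cells of $C$ whose outputs have union $T$. The cells are grouped into *objects*, each of which is either a single cell or an $m$-bundle. Initially the only object is $C$, and the counter is $m_0=\max\{d,m_1\}$.

If every cell is $F(m)$-fine, we stop. By (3), the projections of the cells then show that $N_T(1/F(m))\le m$. Otherwise we choose a cell that is not $F(m)$-fine and make one of two moves.

- If it is a single cell, apply Lemma 2 with $w=\kappa m^2F(m)$. Replace it by at most two single cells and at most one $w$-bundle.
- If it belongs to a bundle, then no member of that bundle is $mF(m)$-fine. Apply Lemma 2 to every member with $w=\kappa m^3F(m)$. Replace the bundle by all the resulting cells, regarded as single cells.

After the move, update $m$ to $G(m)$. In either move, a cell is replaced by at most $\kappa m^3F(m)+1$ cells. Hence there are now at most $G(m)$ cells, and every bundle is a $G(m)$-bundle.

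**Ranks and costs.** Assign each object a rank and a cost as follows.

| Object | Rank | Cost |
|---|---|---|
| Single cell with $e$ variables, $e$ even | $e/2$ | $6$ |
| Single cell with $e$ variables, $e$ odd | $(e+1)/2$ | $2$ |
| Bundle of cells with $e$ variables | $\lceil(e+1)/2\rceil$ | $1$ |

The rank of a move is the rank of the object it replaces. A move of rank $r$ creates no object of rank greater than $r$. It also lowers the total cost in rank $r$ by at least one:

- An even cell leaves cost at most $2+2+1=5$ in its rank.
- An odd cell leaves at most one bundle, of cost $1$, in its rank.
- A bundle leaves only objects of rank $r-1$.

There are no moves of rank $0$, and all ranks are at most $R=\lceil d/2\rceil$.

**Growth of the counter.** We claim the following. If a finite, possibly empty, run of moves of rank at most $r$ takes the counter from $m$ to $m'$, then
$$G(m')\le A_{k+r}^{\circ2}(m).\tag{5}$$

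For $r=0$ the run is empty, and (5) follows from (4). Assume (5) for $r$, and consider a run of moves of rank at most $r+1$. The initial cost in rank $r+1$ is at most $6m$, so at most $6m$ moves have that rank.

Count the final application of $G$ in (5) as one more update. The run then splits into at most $6m+1$ blocks, each consisting of moves of rank at most $r$ followed by one update. Using the induction hypothesis, the inequality $m\le A_{k+r}^{\circ m}(1)$, and (4), we obtain
$$G(m')\le A_{k+r}^{\circ(12m+2)}(m)\le A_{k+r+1}(13m+2)\le A_{k+r+1}^{\circ2}(m).$$
This proves (5).

The counter increases strictly, so the process stops with $m\le A_{k+R}^{\circ2}(m_0)$. Put $j=R+k+m_1$. Then $m_0\le2j$, and
$$m\le A_j^{\circ2}(2j)\le A_{j+1}(2j+2)\le A_{j+1}\big(A_{j+2}(j+1)\big)=A(j+2).$$
Thus $c=k+m_1+2$ works. □

*Proof of Theorem 6(i).* Fix an integer $\Delta\ge\operatorname{diam}S+2$, and let $c$ be the constant of Theorem 5 for the function $2\Delta F$. Enlarge $c$ so that
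$$2\max_{m'\le m}F(m')\le A_c(m)\qquad(m\ge c).$$

Let $0<\varepsilon\le1$ and $d=d_S(\varepsilon)$. Choose $T$ with $\operatorname{mdim}(T)=d$ and $\operatorname{dist}_H(S,T)\le\varepsilon$. Put $j=\lceil d/2\rceil+c$. Applying Theorem 5 to $T/\Delta$ gives $m\le A(j)$ with
$$N_T\big(1/(2F(m))\big)\le m.$$
If $\varepsilon\le1/(2F(m))$, the triangle inequality would give $N_S(1/F(m))\le m$, contrary to the hypothesis. Therefore
$$1/\varepsilon<2F(m)\le A_j\big(A_j(j)\big)\le A_j\big(A_{j+1}(j)\big)=A(j+1).$$
Hence $\alpha(1/\varepsilon)\le\lceil d/2\rceil+c+1$, which gives $d\ge2\alpha(1/\varepsilon)-2c-3$. □

### 4.5. A set attaining the bound

*Proof of Theorem 6(ii).* Define
$$\rho_1=\frac13,\qquad\rho_{i+1}=\frac{\rho_i}{2(i+1)^3},\qquad\sigma_i=2^{-i^2}\rho_{i+1}.$$
Then $3\rho_i\le16^{1-i}\le1/i$ and $\log_2(1/\sigma_i)=(1+o(1))i^2$. Let
$$E_i=\{0,\sigma_i,2\sigma_i,\dots,\rho_{i+1}\}.$$
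Our set will contain a translate of every progression $E_i$, which makes it expensive for binary variables. We place these translates so that two additional integer variables accommodate one more Ackermann level of them.

**The recursive construction.** Define
$$e_0(i)=i,\qquad e_{k+1}(i)=e_k^{\circ i}(i+1).$$
Thus $e_1(i)=i+1$ and $e_2(i)=2i+1$. By induction, $e_{k+1}\ge A_k$ for $k\ge1$.

For $k\ge0$ and $i\ge1$ we construct a rational polytope
$$C(k,i)\subseteq[0,\rho_i]\times\mathbb R^{2k+1}$$
that contains the origin. Let $C(0,i)$ consist of the origin alone.

To construct $C(k+1,i)$, let $P$ be the polytope with vertices $v_j=(j,j^2)$ for $j=0,\dots,i$. Put $i_1=i+1$ and $i_{j+1}=e_k(i_j)$. To each $u\in P\cap\mathbb Z^2$ attach a polytope $D_u\subseteq[0,\rho_{i+1}]\times\mathbb R^{2k+1}$ as follows.

- For $u=v_0$, take the segment from the origin to $(\rho_{i+1},2^{i^2},0,\dots,0)$. Its output is $E_i$.
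- For $u=v_j$ with $1\le j\le i$, take $C(k,i_j)$.
- For every other $u$, take $[0,\rho_{i+1}]\times\{0\}$.

With $\ell(u)=2\rho_{i+1}\big(u_1+(i+1)u_2\big)$, define
$$C(k+1,i)=\operatorname{conv}\big\{(x+\ell(u),z,u):u\in P\cap\mathbb Z^2,\ (x,z)\in D_u\big\}.$$
The integers $u_1+(i+1)u_2$ are distinct and lie in $[0,(i+1)^3-1]$. Hence the intervals $\ell(u)+[0,\rho_{i+1}]$ are pairwise disjoint and lie in $[0,\rho_i]$. We claim that
$$\operatorname{out}C(k+1,i)=\bigcup_{u\in P\cap\mathbb Z^2}\big(\ell(u)+\operatorname{out}(D_u)\big).\tag{6}$$

Only the inclusion from left to right needs proof. Let $(x,z,u)\in C(k+1,i)$ with $z$ and $u$ integral. By linearity of $\ell$, we have $u\in P$ and $x-\ell(u)\in[0,\rho_{i+1}]$. If $u$ is not a vertex of $P$, this interval is $\operatorname{out}(D_u)$. If $u$ is a vertex, a convex combination giving $(x,z,u)$ can use only points attached to $u$, so $(x-\ell(u),z)\in D_u$. This proves (6).

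Say that this step *uses* the index $i$. By induction, the full construction of $C(k,i)$ uses each of the indices $i,\dots,e_k(i)-1$ exactly once.

Put $a_1=1$ and $a_{k+1}=e_k(a_k)$, and define
$$S_k=2\rho_{a_k}+\operatorname{out}C(k,a_k),\qquad S=\{0\}\cup\bigcup_{k\ge1}S_k.$$
The compact sets $S_k$ lie in the disjoint intervals $[2\rho_{a_k},3\rho_{a_k}]$, which tend to $0$. Hence $S$ is a compact subset of $[0,1]$. Every positive index is used exactly once in its construction.

**Binary variables.** By (6) and the disjointness of the intervals, $S$ contains a translate of each $E_i$ and has no other point in the convex hull of that translate.

Suppose $\varepsilon<\sigma_i/2$. A set within Hausdorff distance $\varepsilon$ of $S$ misses the midpoints of consecutive points of this progression. It also comes closer than $\sigma_i/2$ to each point of the progression. Therefore
$$N_S(\varepsilon)>2^{i^2}\qquad(\varepsilon<\sigma_i/2).\tag{7}$$
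Choosing $i$ with $\sigma_{i+1}/2\le\varepsilon<\sigma_i/2$ gives $b_S(\varepsilon)\ge(1-o(1))\log_2(1/\varepsilon)$. The matching upper bound follows from $N_S(\varepsilon)\le\lceil1/\varepsilon\rceil$, which holds for every nonempty subset of $[0,1]$.

By (7), part (i) applies with $F(m)=3/\sigma_m$. Thus $d_S(\varepsilon)\ge2\alpha(1/\varepsilon)-O(1)$.

**General integer variables.** The union of the outputs of two polytopes with $p$ and $p'$ integer variables is the output of a polytope with $\max\{p,p'\}+1$ integer variables. Indeed, pad the shorter integer vector with zeros, place the two polytopes at heights $0$ and $1$ in a new integer coordinate, and take the convex hull. By induction,
$$U_k=\{0\}\cup S_1\cup\dots\cup S_k$$
is the output of a rational polytope with $2k+2$ integer variables.

Take $k=\alpha(1/\varepsilon)+1$. Since $a_k\ge k$, we have
$$a_{k+1}=e_k(a_k)\ge A_{k-1}(k-1)\ge1/\varepsilon.$$
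So every point of $S\setminus U_k$ is within $3\rho_{a_{k+1}}\le\varepsilon$ of $0$. This proves $d_S(\varepsilon)\le2\alpha(1/\varepsilon)+4$.

To bound the number of vertices, let $L=\lceil\log_2(1/\varepsilon)\rceil$. In the construction of $U_k$, replace every $C(k',i)$ with $i>L$ by the origin. By (6), the new output is a subset of $U_k$ that contains $0$ and is within $\rho_{L+1}\le\varepsilon$ of every point of $U_k$. It is therefore still within $\varepsilon$ of $S$.

Each index $i\le L$ contributes at most $2(i+1)^3$ generating points, and the final union contributes at most $k+1$ more. The total is $O(L^4)$. □

## 5. Other omitted proofs

*Proof of Lemma 6.* Let the sets be $K_1\subseteq K_2\subseteq\cdots$, and put
$$\tau_j=j\Big(1+\max_{p\in K_j}\|p\|\Big),\qquad M=\operatorname{cl}\operatorname{conv}\bigcup_j\big(K_j\times\{\tau_j\}\big).$$
The projection of $M$ contains $\bigcup_jK_j$.

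Conversely, any $(p,\tau)\in M$ is a limit of finite convex combinations $\sum_j\lambda_j^l(p_j^l,\tau_j)$ with $p_j^l\in K_j$. For large $l$ and every $J$,
$$\sum_{j>J}\lambda_j^l\big(1+\|p_j^l\|\big)\le(\tau+1)/J.$$
Take a diagonal subsequence along which $\lambda_j^l\to\lambda_j$ and $p_j^l\to p_j\in K_j$ for every $j$. The tail bound gives $\sum_j\lambda_j=1$ and $p=\sum_j\lambda_jp_j$.

Let $W=\{p_j:\lambda_j>0\}$, so that $p\in\operatorname{aff}(W)$. If $p\notin\operatorname{conv}(W)$, some nonconstant affine function on $\operatorname{aff}(W)$ vanishes at $p$ and is nonnegative on $W$. The series for $p$ then forces it to vanish on all of $W$, a contradiction. Hence $p\in\operatorname{conv}(W)\subseteq\bigcup_jK_j$. □

*Proof of Corollary 1.* Suppose $T_k\to S$ with $\operatorname{mdim}(T_k)\le d$, and let $K$ be a compact convex set that meets $S$. Choose a closed ball $B$ containing $K$ in its interior. For large $k$, the sets $T_k\cap B$ are nonempty and have MICP dimension at most $d$. A subsequence converges in Hausdorff distance to a compact set $S'$ with
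$$S\cap K\subseteq S'\subseteq S.$$
By Theorem 2, $\operatorname{mdim}(S')\le d$. Adding the constraint $x\in K$ gives a formulation of $S'\cap K=S\cap K$.

Conversely, suppose all these intersections have MICP dimension at most $d$. For each large integer $R$, Theorem 3 gives a rational polytope in $\mathbb R^n\times\mathbb R^d$ whose output is within $1/R$ of $S\cap B_R$. These outputs converge to $S$. □
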